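# Fast Rates for Online Linear Regression in Dynamic Environments via Chained Bets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to logarithmic factors, the minimax dynamic regret of unconstrained online linear regression when the comparator's variability $P$ is measured by how much its moves increase past losses. Jacobsen and Cutkosky (2024) obtained the rate $\sqrt{dPT}$. We show that the optimal exponent depends on how the increases are averaged. For a $q$-th power mean with $q\in[1,2]$ the rate is $T^{1/(q+1)}(dP)^{q/(q+1)}$, and for all $q\ge2$ it is $T^{1/3}(dP)^{2/3}$. In particular, the square-root rate is suboptimal for the variability measure used in their lower bound. One forecaster attains all of these rates on every sub-interval, with no prior knowledge, though it is not computationally efficient. We also give an efficient forecaster with a dimension-optimal, cube-root *small-loss* bound in terms of path-length.

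## 1 Online Linear Regression

We study least-squares prediction from a stream of arbitrary data. On each of $T$ rounds the learner receives features $x_t\in\mathbb R^d$ and a hint $\tilde y_t\in\mathbb R$, such as $0$ or $y_{t-1}$. It predicts $\hat y_t\in\mathbb R$, observes the label $y_t$, and pays $\ell_t(\hat y_t)=\frac12(y_t-\hat y_t)^2$. For a vector $u$ we write $\ell_t(u)=\frac12(y_t-\langle x_t,u\rangle)^2$. Since the best linear model may drift, we measure the *dynamic regret* against a sequence $\boldsymbol u=(u_1,\dots,u_T)$:
$$R_T(\boldsymbol u)=\sum_{t=1}^T\ell_t(\hat y_t)-\ell_t(u_t).$$

A useful bound must charge the comparator for moving. Jacobsen and Cutkosky (2024) charge a move by the damage it does to the fit of earlier examples. We place their measures on a common scale. For $\gamma\in[0,1]$ let $p_t^\gamma(s)=\gamma^{t-s}/\sum_{s'=0}^t\gamma^{t-s'}$, and for $q\in[1,\infty)$ define
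$$P_{T,q}^\gamma=\sum_{t=1}^{T-1}\Big(\sum_{s=1}^tp_t^\gamma(s)\,[\ell_s(u_{t+1})-\ell_s(u_t)]_+^q\Big)^{1/q},\qquad P_{T,q}=\sup_\gamma P^\gamma_{T,q},$$
$$P_{T,\infty}=\sum_{t=1}^{T-1}\max_{s\in[T]}\,[\ell_s(u_{t+1})-\ell_s(u_t)]_+ .$$
These quantities are non-decreasing in $q$. Their upper bound uses $q=1$ and their lower bound uses $q=\infty$. We aim to find *the optimal regret at every point of this scale, without knowing anything about the data or the comparator in advance*.

**Contributions.** For labels of unit size, our results are the following.

- We give a forecaster with regret $\tilde O\big(d+T^{1/(q+1)}(dP_{T,q})^{q/(q+1)}\big)$ for all $q\in[1,2]$ at once (Theorem 3.4). It retains the known square-root guarantee up to logarithms. For $P=P_{T,2}$ or $P=P_{T,\infty}$ it improves $\sqrt{dPT}$ to $T^{1/3}(dP)^{2/3}$, a gain of $(T/dP)^{1/6}$ throughout the non-trivial range $dP\le T$. The same bounds hold on every sub-interval.
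- We prove matching lower bounds for every $q\in[1,\infty]$ (Theorem 3.5). We also show that previously stated data-dependent refinements of the square-root bound cannot hold for any algorithm (Proposition 3.6).
- We give a valid data-dependent bound in terms of the path-length $C_T$ and the comparator's loss $L_T$. For features of norm at most one, an efficient forecaster has regret $\tilde O\big(d+\sqrt d\,C_T+(dL_TC_T^2)^{1/3}\big)$ plus the usual regularization term. All three terms are necessary (Theorems 4.1 and 4.2).

### 1.1 Related Works

The closest work is that of Jacobsen and Cutkosky (2024), who add discounting to the Vovk–Azoury–Warmuth (VAW) forecaster (Vovk, 2001; Azoury and Warmuth, 2001). Xie et al. (2026) rederive the bound and extend it to logistic regression, and Rokhlin and Karapetyants (2026) apply it to kernel classes. To our knowledge, $\sqrt{dPT}$ has remained the best rate for loss-based variability.

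Cube-root rates are known in terms of *path-length*, for exp-concave losses on bounded domains (Baby and Wang, 2021). The dimension factor was reduced to $d$ by Zhang et al. (2025), to $d^{2/3}$ by Wang et al. (2026a,b), and to the optimal $d^{1/3}$ by Li et al. (2026). These results do not give bounds in terms of $P_{T,q}$, which is invariant under linear reparametrization and can be small when the comparator travels far. Section 4 uses the spectral flooring and restart accounting of Li et al. For the squared loss, it removes their boundedness assumptions and replaces $T$ by $L_T$. Unlike theirs, our forecasters are improper.

Our main algorithm uses defensive forecasting (Vovk et al., 2005; Chernov et al., 2010), with mixed forecasts as in Vovk and Shafer (2005). Chaining was developed for online regression by Rakhlin and Sridharan (2014) and Gaillard and Gerchinovitz (2015), and adaptively stopped chains appear in Ossiander (1987). Those arguments need successive approximations to be close. Our new ingredient, Lemma 3.1, needs only a *one-sided* comparison of their *losses*. We handle unknown label ranges by clipping, following Cutkosky (2019), Mayo et al. (2022), and Jacobsen and Cutkosky (2024).

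### 1.2 Notations

We write $[z]_+=\max\{z,0\}$, $[T]=\{1,\dots,T\}$, $0^0=1$, and $\|w\|_A^2=\langle w,Aw\rangle$. Other norms are Euclidean, and $\mathrm{Clip}_I$ is projection onto the interval $I$. Let
$$M_t=\max_{s<t}|y_s-\tilde y_s|,\qquad \mathcal B_t=[\tilde y_t-M_t,\tilde y_t+M_t],\qquad \bar y_t=\mathrm{Clip}_{\mathcal B_t}(y_t),$$
with $M_1=0$. Thus $|y_t-\bar y_t|=M_{t+1}-M_t$.

Set $Y=M_{T+1}$ and $X=\max_t\|x_t\|$, and let $U>0$ be any bound on $\max_t\|u_t\|$. None of these is known to the learner. We assume $Y>0$, since otherwise our forecasters have zero loss. With $\Xi=Y+\max_t|y_t|+XU$, put
$$D=d\log\frac{2dT\,\Xi}{Y}+\log\big(2+|\log Y|+|\log U|\big).$$
The symbols $O$ and $\Omega$ hide absolute constants. A tilde also hides logarithms, so $D=\tilde O(d)$.

## 2 The Discounted VAW Forecaster

We first recall the guarantee to be improved. Let $P_T^\gamma\ge P_{T,1}^\gamma$ be the version of $P_{T,1}^\gamma$ that includes an $s=0$ term with $\ell_0(u)=\frac\lambda2\|u\|^2$.

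**Theorem 2.1** (Jacobsen and Cutkosky, 2024). *The VAW forecaster with regularization $\lambda>0$ and discount $\gamma\in(0,1)$ satisfies*
$$R_T(\boldsymbol u)\le\frac\lambda2\|u_1\|^2+\frac{dY^2}2\log\Big(1+\frac{TX^2}{\lambda d}\Big)+\frac\gamma{1-\gamma}P_T^\gamma+\frac{1-\gamma}\gamma\cdot\frac{dTY^2}2 .$$

Tuning $\gamma$ gives the rate $Y\sqrt{dP^\gamma_TT}$. The accompanying lower bound, for $P_{T,\infty}\le P$, contains the term $\sqrt{dP\sum_t(y_t-y_{t-1})^2}$. In the instance behind that term, however, the labels have size about $\sqrt{dP/T}$, so the term is only $O(dP)$. This leaves a gap between $dP$ and $Y\sqrt{dPT}$, which we close below.

Their Sections 3 and 4 state stronger bounds, with $\sum_t(y_t-\tilde y_t)^2$ or $\sum_t\ell_t(u_t)$ in place of $TY^2$. A bound of the first kind also appears in Xie et al. (2026, Theorem 2). Proposition 3.6 shows that these refinements are false. In the original proof, the discounted log-determinant lemma replaces weights by their maximum in a sum whose terms can be negative. Making that replacement before splitting off the discount term is valid, and gives Theorem 2.1 as written above. None of our proofs relies on it.

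## 3 Dynamic Regret via Chained Bets

The trade-off in Theorem 2.1 resembles the one obtained by freezing the comparator on windows of length $n$. Each window costs about $d$ to learn, and freezing costs $nP$. We would like the second cost to be quadratic in $P$. To this end we approximate $\boldsymbol u$ by a chain of sequences $\boldsymbol v^0,\dots,\boldsymbol v^J$, frozen on windows of length $n,n/2,\dots,1$. A bettor at level $j$ wagers that our residuals correlate with the step from $\boldsymbol v^{j-1}$ to $\boldsymbol v^j$, and we forecast so that no bettor becomes rich.

The difficulty is that $P_{T,q}$ does not control the size of these steps. A move is cheap on any example whose residual is small, changes sign, or shrinks. We therefore forecast the *absolute size* of the residual along with the label. On each round this second forecast selects the level at which betting starts. Betting stops once the chain strays too far from the label forecast.

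**The bets.** Consider one round, in normalized units. Let $\xi\in[-1,1]$ be the residual and $m\in[0,1]$ the forecast of $|\xi|$. Let $f_0,\dots,f_J\in\mathbb R$ be the predictions of the chain, relative to ours. The regret against a prediction $f$ is $G(f)=\xi f-f^2/2$. Set $\eta_j=2^{j-12}$ and $h_j=\mathrm{Clip}_{[-2^{1-j},\,2^{1-j}]}(f_j)$, and define the stopping and starting levels
$$\tau=\min\big(\{j:|f_j|\ge2^{-j}\}\cup\{J\}\big),\qquad \sigma=\min\big(\{j\ge0:m\ge40\cdot2^{-j}\}\cup\{\tau\}\big).$$
The payoff at level $j$ is
$$W_j(\xi)=(1-N_j\eta_j|H_j|)\,H_j\,\xi+(4-N_j)\,\eta_jH_j^2\,(|\xi|-m),\tag{1}$$
where
$$(H_j,N_j)=\begin{cases}(h_\sigma,\,0)&j=\sigma,\\(h_j-h_{j-1},\,20)&\sigma<j\le\tau,\\(0,0)&\text{otherwise.}\end{cases}$$
This bet is fair whenever $\mathbb E\xi=0$ and $\mathbb E|\xi|=m$. It depends only on $J,m,f_0,\dots,f_j$, because these determine $\min\{\tau,j+1\}$ and $\min\{\sigma,j+1\}$. The following lemma, proved in Appendix A.1, shows that the payoffs cover the regret up to a one-sided, second-order error.

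**Lemma 3.1.** *Let $Z_j=W_j(\xi)-\eta_jW_j(\xi)^2$ and $\Delta_j=[G(f_j)-G(f_{j-1})]_+$. Then*
$$G(f_J)\le\sum_{j=0}^JZ_j+18\sum_{j=1}^J\min\{1,2^j\Delta_j\}^2 .$$
*Moreover, on $[-1,1]$ the function $\eta_jW_j$ is $2^{-9}$-Lipschitz and bounded in absolute value by $2^{-9}$.*

**The bettors.** A bettor $\omega$ consists of integers $k,l$, levels $0\le j\le J$, an interval of rounds $[a,b]$, and sequences $\boldsymbol v^0,\dots,\boldsymbol v^j$ on $[a,b]$ with values in $2^l\mathbb Z^d$. We encode it as a list of integers. The list starts with $k,l,J,j,a,b$. For each sequence it then gives the number of constant pieces, followed by the last round and the $d$ integer coordinates of each piece. The initial capital $\mathcal K_0^\omega$ is the product of $(5+|z|)^{-2}$ over the entries $z$ of the list. Since $\sum_{z\in\mathbb Z}(5+|z|)^{-2}<\frac12$, the total initial capital is at most $1$.

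A *forecast* on round $t$ is a pair $\phi=(\mu,\nu)\in\mathcal B_t\times[0,2M_t]$. With $S=2^k$, the bettor's return on label $y$ is
$$E_t^\omega(\phi,y)=1+\eta_jW_j\Big(\frac{y-\mu}S\Big),\qquad\text{where } m=\frac\nu S,\quad f_i=\frac{\langle x_t,v_t^i\rangle-\mu}S .$$
If $t\notin[a,b]$ or $S<2M_t$, the bettor abstains and $E_t^\omega=1$.

> **Algorithm 1: Chained Betting Forecaster**
>
> For $t=1,2,\dots$:
> 1. Receive $x_t$ and $\tilde y_t$.
> 2. Choose a finitely supported distribution $\pi_t$ over forecasts such that, for all $y\in\mathcal B_t$,
> $$\sum_\omega\mathcal K_{t-1}^\omega\big(\mathbb E_{\phi\sim\pi_t}E_t^\omega(\phi,y)-1\big)\le2^{-t}.$$
> 3. Predict $\hat y_t=\mathbb E_{(\mu,\nu)\sim\pi_t}[\mu]$ and observe $y_t$.
> 4. Set $\mathcal K_t^\omega=\mathcal K_{t-1}^\omega\,\mathbb E_{\phi\sim\pi_t}E_t^\omega(\phi,\bar y_t)$ for every $\omega$.

The algorithm is deterministic and takes no inputs, not even the horizon. Appendix A.2 shows that step 2 is always possible and proves the following general bound.

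**Theorem 3.2.** *Let $0\le J\le2\log_2T$. Let $\boldsymbol v^0,\dots,\boldsymbol v^J$ be sequences of vectors of norm at most $U$, where $\boldsymbol v^j$ has at most $K_j$ constant pieces. Algorithm 1 satisfies*
$$R_T(\boldsymbol v^J)\le O\bigg(DY^2\sum_{j=0}^J\frac{K_j}{2^j}+Y^2\sum_{j=1}^J\sum_{t=1}^T\min\Big\{1,\frac{2^j[\ell_t(v_t^{j-1})-\ell_t(v_t^j)]_+}{Y^2}\Big\}^2\bigg).$$

Level $j$ can thus use $2^j$ times as many pieces at no extra cost, provided that it is $2^j$ times as accurate. Bounded variability supplies such a chain, as we show in Appendix A.3.

**Lemma 3.3.** *Let $q\in[1,2]$, $P>P_{T,q}$, $J\ge0$ and $n_j=2^{J-j}$. There are sequences $\boldsymbol v^0,\dots,\boldsymbol v^J=\boldsymbol u$ with values in $\{u_1,\dots,u_T\}$ such that $\boldsymbol v^j$ has at most $1+4T/n_j$ constant pieces and, for $j<J$,*
$$\sum_{t=1}^T[\ell_t(v_t^j)-\ell_t(v_t^{j+1})]_+^q\le eT\,(n_jP/T)^q .$$

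Optimizing the depth $J$ gives our main result. The choice is made only in the analysis, which is in Appendix A.4.

**Theorem 3.4.** *For any data, any comparator sequence $\boldsymbol u$ in $\mathbb R^d$, and every $q\in[1,2]$, Algorithm 1 satisfies*
$$R_T(\boldsymbol u)\le O\Big(DY^2+\log(2T)\,(TY^2)^{\frac1{q+1}}(DP_{T,q})^{\frac q{q+1}}\Big).\tag{2}$$
*In particular, for both $P=P_{T,2}$ and $P=P_{T,\infty}$,*
$$R_T(\boldsymbol u)\le\tilde O\Big(dY^2+(TY^2)^{1/3}(dP)^{2/3}\Big).$$
*It also satisfies, for every $\gamma\in(0,1)$,*
$$R_T(\boldsymbol u)\le O\Big(DY^2+\frac\gamma{1-\gamma}P_{T,1}^\gamma+(1-\gamma)DTY^2\Big).\tag{3}$$

Bound (3) recovers the trade-off of Theorem 2.1 for all discounts at once, with $D$ in place of $d$ and without the term $\lambda\|u_1\|^2$. Even the logarithmic difference can be avoided. By Lemma C.1, combining Algorithm 1 with the tuned forecaster of Jacobsen and Cutkosky gives the smaller of their two regrets plus $O(Y^2)$. The improvement comes from (2). For example, when $d$, $Y$ and $P_{T,\infty}$ are of constant order, the guarantee falls from $T^{1/2}$ to $T^{1/3}$, up to logarithms.

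### 3.1 Dimension-dependent Lower Bounds

None of the exponents in (2) can be improved, and increasing $q$ beyond $2$ gives no further gain. Our lower bounds use $\tilde y_t=0$ and hold in expectation for randomized learners. Proofs are in Appendix B.

**Theorem 3.5.** *Let $q\in[1,\infty]$, $\bar q=\min\{q,2\}$, $T\ge d$, $Y>0$ and $0<dP\le TY^2$. For every learner there are data with $\|x_t\|\le1$ and $|y_t|\le Y$, and a comparator with $\|u_t\|\le\sqrt d\,Y$ and $P_{T,q}\le P$, such that*
$$R_T(\boldsymbol u)\ge\Omega\Big(dY^2+(TY^2)^{\frac1{\bar q+1}}(dP)^{\frac{\bar q}{\bar q+1}}\Big).$$

The square-root rate is therefore optimal at $q=1$, and at no other point of the scale. The hard instances for $q<2$ place a few informative rounds among many idle ones. Idle rounds dilute the average in $P_T^\gamma$ and add nothing to $\sum_ty_t^2$, which has the following consequence.

**Proposition 3.6.** *Let $d=1$ and let $T$ be a perfect square. For every learner there are $x_t\in\{0,1\}$, $|y_t|\le1$ and $u_t\in\{-1,1\}$ with*
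$$\sup_\gamma P_T^\gamma\le2,\qquad\sum_ty_t^2=\sqrt T,\qquad\sum_t\ell_t(u_t)=0,\qquad R_T(\boldsymbol u)\ge\tfrac12\sqrt T .$$

On these instances, the two refinements discussed in Section 2 would give regret $O(T^{1/4})$ and $O(\log T)$ respectively.

## 4 Small-loss Bounds via Reweighted Newton Steps

Proposition 3.6 shows that a data-dependent bound needs a different measure of variability. We consider the path-length and the variability of the predictions:
$$C_T=\sum_{t<T}\|u_{t+1}-u_t\|,\qquad Q_T=\sup_\gamma\sum_{t<T}\Big(\sum_{s=1}^tp_t^\gamma(s)\langle x_s,u_{t+1}-u_t\rangle^2\Big)^{1/2}.$$
For these measures an efficient method suffices. We use Newton steps (Hazan et al., 2007), followed by a *forgetting map* $F$ applied to the preconditioner. To work without a bounded domain, we down-weight each example by the factor by which clipping reduces its loss.

> **Algorithm 2: Reweighted Newton Expert**
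>
> Input: birth time $a$, forgetting map $F$, and $\lambda_0>0$. Set $w_a=0$ and $A_a=\lambda_0I$.
>
> For $t=a,a+1,\dots$, with the convention $0/0=0$:
> 1. Set $z_t=\langle x_t,w_t\rangle$, predict $\mathrm{Clip}_{\mathcal B_t}(z_t)$, and observe $y_t$.
> 2. Set $r_t=\mathrm{Clip}_{[\tilde y_t-M_{t+1},\,\tilde y_t+M_{t+1}]}(z_t)-y_t$, $\ \rho_t=r_t/(z_t-y_t)$, and $g_t=\rho_tr_tx_t$.
> 3. Set $A_t^+=A_t+g_tg_t^\top/(4M_{t+1}^2)$, $\ w_{t+1}=w_t-(A_t^+)^{-1}g_t$, and $A_{t+1}=F(A_t^+)$.

Given the horizon $T$ and any $\lambda>0$, let $\lambda_0=\lambda/T^2$. We use two families of maps.

- The *cap* with index $i\ge0$ lowers every eigenvalue above $\Gamma=2^i\lambda_0$ to $\Gamma$.
- The *discount* with index $1\le i\le\log_2(2T)$ multiplies the matrix by $\gamma=1-2^{-i}$.

For each map and each $a\in[T]$ we run one expert, with prior weight $1/(4T(i+1)(i+2))$. Its lifetime is the largest power of two dividing $a$, in the style of Hazan and Seshadhri (2009). One further expert, of weight $\frac12$, always predicts $\tilde y_t$. We combine the experts by exponential weights, as specified in Appendix C.1.

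Among experts with the same birth time, all caps above $\lambda_0+\sum_{s\le t}\|x_s\|^2$ share one state. Hence a round takes $O(d^3\Lambda\log(2T))$ operations, where $\Lambda=\log(2T(1+X^2/\lambda))$ and an eigendecomposition counts as $O(d^3)$.

**Theorem 4.1.** *Let $B=dY^2\Lambda\log(2T)$ and $L_T=\min\{\sum_t\ell_t(u_t),\sum_t\ell_t(\tilde y_t)\}$. For every $\boldsymbol u$, this forecaster satisfies both*
$$R_T(\boldsymbol u)\le O\Big(\lambda U^2+B+\sqrt B\,XC_T+(BL_T)^{1/3}(XC_T)^{2/3}\Big),\tag{4}$$
$$R_T(\boldsymbol u)\le O\Big(\lambda U^2+B+T^{1/3}(BQ_T)^{2/3}\Big).\tag{5}$$

Since $L_T\le TY^2/2$, bound (4) recovers the rate $d^{1/3}T^{1/3}C_T^{2/3}$ of Li et al. (2026) wherever that rate is non-trivial. It improves on that rate when the comparator or the hints predict well.

Bound (5) is an efficient counterpart of (2) at $q=2$, with $YQ_T$ in place of $P_{T,2}$. It is weaker when all residuals $y_s-\langle x_s,u_t\rangle$ are $O(Y)$, since then $P_{T,2}=O(YQ_T)$.

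The last three terms of (4) are optimal up to logarithms. Both theorems of this section are proved in Appendix C.

**Theorem 4.2.** *Let $T\ge d$, $Y>0$, $0\le\sqrt d\,C\le TY$ and $0\le L\le TY^2$. For every learner there is an instance with $\|x_t\|\le1$, $|y_t|\le Y$, $C_T\le C$ and $\sum_t\ell_t(u_t)\le L$ on which*
$$R_T(\boldsymbol u)\ge\Omega\Big(dY^2+\sqrt d\,YC+(dY^2LC^2)^{1/3}\Big).$$

## 5 Strongly-Adaptive Guarantees

Algorithm 1 already contains bettors that are active only on a given interval. It therefore competes on all intervals without modification. The proof is in Appendix A.4.

**Theorem 5.1.** *For every $[a,b]\subseteq[1,T]$, bounds (2) and (3) hold for the regret of Algorithm 1 on $[a,b]$. Here $D$ and $Y$ are unchanged, every other occurrence of $T$ becomes $b-a+1$, and variability is computed from the rounds in $[a,b]$ alone.*

In particular, the static regret on every interval is $O(DY^2)$.

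## 6 Conclusion

We determined the minimax dynamic regret of online linear regression under loss-based variability, up to logarithmic factors. The known square-root rate is the $q=1$ endpoint of a family of rates that reaches $T^{1/3}(dP)^{2/3}$ at $q=2$. The whole family is attainable without prior knowledge. We also obtained an optimal small-loss bound for path-length with an efficient algorithm.

Algorithm 1 maintains countably many bettors, and we do not know whether (2) can be attained in polynomial time. The exact logarithmic factors and the best small-loss bound in terms of $P_{T,\infty}$ also remain open.

## A Proofs for Section 3 (Dynamic Regret via Chained Bets)

### A.1 Proof of Lemma 3.1

**Size of the bets.** For $j<\tau$ we have $h_j=f_j$ and $|h_j|<2^{-j}$. For every $j$ we have $|h_j|\le2^{1-j}$. Hence $|H_j|\le2^{2-j}$ and $\eta_j|H_j|\le2^{-10}$. The coefficients of $\xi$ and of $|\xi|-m$ in (1) are therefore at most $|H_j|$ in absolute value. This proves the last claim of the lemma.

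Since $\xi^2\le|\xi|$ and $(|\xi|-m)^2\le|\xi|+m$, we also get $W_j^2\le H_j^2(4|\xi|+2m)$. Combining this with (1) and the identity $\xi H_j+|\xi H_j|=2[\xi H_j]_+$ gives
$$Z_j\ge\xi H_j+(N_j-6)\,\eta_jmH_j^2-2N_j\eta_j|H_j|\,[\xi H_j]_+ .\tag{6}$$

**The first bet.** The definition of $\sigma$ gives $m\le80\cdot2^{-\sigma}$, so $12\eta_\sigma m\le\frac14$. Since $h_\sigma=h_\tau-\sum_{\sigma<j\le\tau}H_j$, Cauchy–Schwarz gives
$$h_\sigma^2\le2h_\tau^2+2\sum_{\sigma<j\le\tau}2^{j-\sigma}H_j^2 .$$
Applying (6) with $N_\sigma=0$, and using $2^{j-\sigma}\eta_\sigma=\eta_j$, we obtain
$$Z_\sigma\ge\xi h_\sigma-\tfrac14h_\tau^2-12\sum_{\sigma<j\le\tau}\eta_jmH_j^2 .\tag{7}$$

**The later bets.** Let $\sigma<j\le\tau$. Then $\sigma<\tau$, so $m\ge40\cdot2^{-\sigma}\ge80\cdot2^{-j}$. It follows that $\frac12|h_j+h_{j-1}|\le2^{1-j}\le m/40$. Writing $\zeta=G(h_\tau)-G(f_\tau)$, we have
$$\xi H_j=G(h_j)-G(h_{j-1})+\tfrac12H_j(h_j+h_{j-1})\le\Delta_j+\mathbf 1_{j=\tau}[\zeta]_++\frac{m|H_j|}{40}.$$
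The right side is non-negative, so it also bounds $[\xi H_j]_+$. By AM–GM,
$$40\eta_j|H_j|\Delta_j\le\eta_jmH_j^2+400\,\eta_j\Delta_j^2/m\le\eta_jmH_j^2+4^j\Delta_j^2 .$$
Since $40\eta_j|H_j|\le1$, inequality (6) with $N_j=20$ yields
$$Z_j\ge\xi H_j+12\eta_jmH_j^2-4^j\Delta_j^2-\mathbf 1_{j=\tau}[\zeta]_+ .$$
We add these inequalities to (7). All other $Z_j$ vanish, so
$$\sum_{j=0}^JZ_j\ge G(h_\tau)+\tfrac14h_\tau^2-[\zeta]_+-\sum_{j=1}^J4^j\Delta_j^2 .\tag{8}$$

**The rest of the chain.** We claim that
$$G(f_J)\le\sum_{j=0}^JZ_j+3\sum_{j=1}^J4^j\Delta_j^2 .\tag{9}$$
If $|f_\tau|<2^{-\tau}$, then $\tau=J$, $h_\tau=f_J$ and $\zeta=0$, so (9) follows from (8).

Otherwise $|h_\tau|\ge2^{-\tau}$. Set $\Delta_0=0$. We first check that $[-\zeta]_+\le\Delta_\tau$. For $\tau=0$, clipping to $[-2,2]$ moves $f_0$ no further from $\xi$, so $\zeta\ge0$. For $\tau\ge1$, the point $h_\tau$ lies between $f_{\tau-1}$ and $f_\tau$, so concavity gives
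$$G(h_\tau)\ge\min\{G(f_{\tau-1}),G(f_\tau)\}=G(f_\tau)-\Delta_\tau .$$
Consequently
$$G(f_J)\le G(f_\tau)+\sum_{j>\tau}\Delta_j\le G(h_\tau)-[\zeta]_++\sum_{j\ge\tau}\Delta_j .$$
Now $\Delta_j\le\frac18 4^{-j}+2\cdot4^j\Delta_j^2$, and $\sum_{j\ge\tau}\frac184^{-j}\le\frac164^{-\tau}\le\frac14h_\tau^2$. Together with (8), this proves (9).

**Truncation.** If $2^j\Delta_j\le1$ for all $j$, then (9) implies the lemma. Otherwise the last sum in the lemma is at least $1$. We have $Z_j\ge-(1+2^{-9})2^{3-j}$, so $\sum_jZ_j\ge-17$. The lemma then follows from $G(f_J)\le\frac12$. ∎

### A.2 Proof of Theorem 3.2

We first check that the algorithm is well defined.

**Lemma A.1.** *The distribution $\pi_t$ in Algorithm 1 exists, and $\sum_\omega\mathcal K_t^\omega\le2$ for all $t$.*

*Proof.* Suppose inductively that the total capital before round $t$ is at most $2-2^{1-t}$. For a forecast $\phi$, let
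$$\psi_\phi(y)=\sum_\omega\mathcal K_{t-1}^\omega\big(E_t^\omega(\phi,y)-1\big).$$
By Lemma 3.1 the series converges uniformly on $\mathcal B_t$, so $\psi_\phi\in C(\mathcal B_t)$.

If no $\pi_t$ exists, the convex hull of the functions $\psi_\phi$ is disjoint from the open convex set $\mathcal O=\{\psi:\max\psi<2^{-t}\}$. By the Hahn–Banach and Riesz theorems, there is then a non-zero signed measure $\mathbb P$ on $\mathcal B_t$ with
$$\int\psi_\phi\,d\mathbb P\ge\sup_{\psi\in\mathcal O}\int\psi\,d\mathbb P\qquad\text{for all }\phi .$$
The supremum is finite, which forces $\mathbb P\ge0$. After normalizing $\mathbb P$ to a probability measure, the supremum equals $2^{-t}$.

Now take $\mu=\int y\,d\mathbb P$ and $\nu=\int|y-\mu|\,d\mathbb P$. This is a valid forecast, and under it every payoff (1) has mean zero. Thus $\int\psi_\phi\,d\mathbb P=0$, a contradiction. So $\pi_t$ exists. Since $\bar y_t\in\mathcal B_t$, the total capital grows by at most $2^{-t}$. ∎

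We prove Theorem 3.2 for the regret on an arbitrary interval $[a,b]\subseteq[1,T]$. Sums over $t$ below range over this interval.

**Choosing the bettors.** Pick $k$ and $l$ such that
$$S=2^k\in[2Y,4Y),\qquad 2^l\le\frac{UY^2}{\sqrt d\,\Xi^2T^3}<2^{l+1}.$$
Round each coordinate of $v_t^j$ toward zero to obtain $\hat v_t^j\in2^l\mathbb Z^d$. Each loss changes by at most $X\sqrt d\,2^l\,\Xi\le Y^2/T^3$. The integer coordinates have absolute value at most $2\sqrt d\,T^3(\Xi/Y)^2$.

Let $\omega_j$ be the bettor with data $k,l,J,j,a,b,\hat{\boldsymbol v}^0,\dots,\hat{\boldsymbol v}^j$. The header of its list contributes $O(D)$ to $\log(1/\mathcal K_0^{\omega_j})$, and so does each piece. Hence
$$\log(1/\mathcal K_0^{\omega_j})=O\Big(D\sum_{i\le j}K_i\Big).$$

**Bounding their winnings.** These bettors never abstain on $[a,b]$. For every forecast, both $y_t$ and $\bar y_t$ are within $2Y\le S$ of $\mu$. On that range, $\log E_t^{\omega_j}(\phi,\cdot)$ is $(1/S)$-Lipschitz by Lemma 3.1. Also $\sum_t|y_t-\bar y_t|\le Y$.

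Let $Z_{t,j}$ denote $Z_j$ evaluated on round $t$ at $\xi=(y_t-\mu)/S$. We use $w-w^2\le\log(1+w)$ for $|w|\le\frac12$, then Jensen's inequality and Lemma A.1:
$$\eta_j\sum_t\mathbb E_{\pi_t}Z_{t,j}\le\sum_t\mathbb E_{\pi_t}\log E_t^{\omega_j}(\phi,y_t)\le\frac12+\sum_t\log\mathbb E_{\pi_t}E_t^{\omega_j}(\phi,\bar y_t)\le\frac12+\log\frac2{\mathcal K_0^{\omega_j}} .$$
Dividing by $\eta_j$ and summing over $j$ gives
$$\sum_j\sum_t\mathbb E_{\pi_t}Z_{t,j}\le O\Big(D\sum_j2^{-j}K_j\Big).\tag{10}$$

**Bounding the regret.** For every forecast, $\ell_t(\mu)-\ell_t(\hat v_t^j)=S^2G(f_j)$. By convexity, $\ell_t(\hat y_t)\le\mathbb E_{\pi_t}\ell_t(\mu)$. Lemma 3.1 therefore gives
$$\ell_t(\hat y_t)-\ell_t(\hat v_t^J)\le S^2\sum_j\mathbb E_{\pi_t}Z_{t,j}+18S^2\sum_{j\ge1}\min\{1,2^j\Delta_{t,j}\}^2,$$
where, regardless of the forecast,
$$\Delta_{t,j}=\frac{[\ell_t(\hat v_t^{j-1})-\ell_t(\hat v_t^j)]_+}{S^2}\le\frac{[\ell_t(v_t^{j-1})-\ell_t(v_t^j)]_+}{Y^2}+T^{-3}.$$
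Sum over $t$ and apply (10), together with $\min\{1,\alpha+\beta\}^2\le2\min\{1,\alpha\}^2+2\beta^2$ for $\alpha,\beta\ge0$. Since $2^J\le T^2$, we have $\sum_{t,j}4^jT^{-6}=O(1)$. Replacing $\hat{\boldsymbol v}^J$ by $\boldsymbol v^J$ costs at most a further $Y^2$. Both errors are absorbed by the term $DY^2K_0$. ∎

### A.3 Proof of Lemma 3.3

Let $\gamma_j=1-1/n_j$ and $\theta_j=n_jP/T$. Let $\delta_t^j$ be the $t$-th summand of $P_{T,q}^{\gamma_j}$, so that $\sum_t\delta_t^j\le P$. Call $t\in[T-1]$ a *$j$-cut* if $n_j$ divides $t$, or if
$$\Big\lfloor\theta_j^{-1}\sum_{s\le t}\delta_s^j\Big\rfloor>\Big\lfloor\theta_j^{-1}\sum_{s<t}\delta_s^j\Big\rfloor .$$
There are at most $2T/n_j$ such rounds.

Form the level-$j$ partition of $[T]$ by cutting after every $i$-cut with $i\le j$. These partitions are nested, and level $j$ has at most $1+4T/n_j$ intervals. Each level-$j$ interval $[a,b]$ has at most $n_j$ rounds and satisfies $\sum_{t=a}^{b-1}\delta_t^j\le\theta_j$. Set $v_s^j=u_b$ for $s\in[a,b]$. Since $n_J=1$, we have $\boldsymbol v^J=\boldsymbol u$.

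Fix $j<J$ and such an interval. By nesting, $v_s^{j+1}=u_{b'}$ for some $b'\in[s,b]$, so
$$[\ell_s(v_s^j)-\ell_s(v_s^{j+1})]_+\le\sum_{t=a}^{b-1}\mathbf 1_{s\le t}\,[\ell_s(u_{t+1})-\ell_s(u_t)]_+ .$$
For $a\le s\le t<b$ we have $p_t^{\gamma_j}(s)\ge(1-\gamma_j)\gamma_j^{n_j-1}\ge1/(en_j)$. Minkowski's inequality now gives
$$\sum_{s=a}^b[\ell_s(v_s^j)-\ell_s(v_s^{j+1})]_+^q\le en_j\Big(\sum_{t=a}^{b-1}\delta_t^j\Big)^q\le en_j\theta_j^{q-1}\sum_{t=a}^{b-1}\delta_t^j .$$
The sum over all intervals is at most $en_j\theta_j^{q-1}P=eT\theta_j^q$. ∎

### A.4 Proofs of Theorems 3.4 and 5.1

Fix $P>P_{T,q}$ and $n=2^J\le T^2$. Apply Theorem 3.2 to the chain of Lemma 3.3, using $\min\{1,z\}^2\le z^q$ for $z\ge0$. Since $2^jn_j=n$,
$$R_T(\boldsymbol u)\le O\Big(DY^2+(J+1)\frac{DTY^2}n+J\,TY^2\Big(\frac{nP}{TY^2}\Big)^q\Big).$$
Let $n_*=\big(D(TY^2/P)^q\big)^{1/(q+1)}$, so that
$$\frac{DTY^2}{n_*}=TY^2\Big(\frac{n_*P}{TY^2}\Big)^q=(TY^2)^{\frac1{q+1}}(DP)^{\frac q{q+1}} .$$
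If $n_*<1$, take $J=0$. Otherwise let $n$ be the largest power of two not exceeding $\min\{n_*,T^2\}$. Then $1/n\le2/n_*+2/T^2$ and $J+1=O(\log(2T))$. In either case (2) holds with $P$ in place of $P_{T,q}$, and we let $P\downarrow P_{T,q}$. The cube-root bound follows from $q=2$ and $P_{T,2}\le P_{T,\infty}$.

For (3), split $[T]$ into blocks of length $n=\lfloor1/(1-\gamma)\rfloor$, the last possibly shorter. There are at most $1+2(1-\gamma)T$ blocks. On each block let $\boldsymbol v^0$ equal the block's last comparator. For $s\le t$ in the same block we have $p_t^\gamma(s)\ge(1-\gamma)/e$. Telescoping as in Appendix A.3 gives
$$\sum_s\ell_s(v_s^0)-\ell_s(u_s)\le\frac e{1-\gamma}P_{T,1}^\gamma .$$
The left side is zero when $\gamma<\frac12$, so it is always at most $\frac{2e\gamma}{1-\gamma}P^\gamma_{T,1}$. Theorem 3.2 with $J=0$ now gives (3).

Appendix A.2 established Theorem 3.2 on every interval. Applying the arguments above to the rounds of $[a,b]$ therefore proves Theorem 5.1. ∎

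## B Proofs for Section 3.1 (Dimension-dependent Lower Bounds)

We use two random instances. Each has $K$ blocks of $nd$ rounds, where $Knd\le T$, and its comparator changes only between blocks. An *active* round presents a standard basis vector and an independent uniform label in $\{-Y,Y\}$. Any learner has expected loss at least $Y^2/2$ on such a round. An *idle* round has $x_t=0$ and $y_t=0$. Rounds after the last block are idle.

**The sparse instance.** Each block presents the $d$ basis vectors once each and then has $(n-1)d$ idle rounds. The comparator on a block is the vector of its $d$ labels. It has zero loss, so $\mathbb ER_T\ge KdY^2/2$.

A move changes each active loss by at most $2Y^2$ and leaves idle losses unchanged. The weights $p_t^\gamma(s)$ are non-decreasing in $s$, and the active rounds come first in each block. So when $t$ ends a block, the active rounds have total weight at most $1/n$. For finite $q$ it follows that
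$$P_{T,q}\le2(K-1)Y^2n^{-1/q},\qquad C_T\le2(K-1)Y\sqrt d .\tag{11}$$

**The dense instance.** This is a version of the usual block construction for path-length lower bounds; compare Li et al. (2026). Each block presents each basis vector $n$ times. Let $\varepsilon=1/\sqrt{2n}$. Each coordinate of the comparator is $\pm\varepsilon Y$, with the sign of the sum of that coordinate's labels in the block, and ties broken arbitrarily.

A sum of $n$ independent uniform signs has expected absolute value at least $\sqrt{n/2}$ (Szarek, 1976). Hence
$$\mathbb ER_T\ge KdY^2\big(\varepsilon\sqrt{n/2}-n\varepsilon^2/2\big)=KdY^2/4 .$$
Every active loss of every comparator vector equals $\frac12(1\pm\varepsilon)^2Y^2$. Therefore
$$P_{T,\infty}\le2(K-1)Y^2n^{-1/2},\qquad C_T\le2KY\sqrt{d/n},\qquad\sum_t\ell_t(u_t)\le2KndY^2 .\tag{12}$$

Bounds (11) and (12) hold for every realization, and some realization has at least the expected regret.

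### B.1 Proof of Theorem 3.5

Use the sparse instance if $q\le2$ and the dense instance otherwise. In both cases $P_{T,q}\le2(K-1)Y^2n^{-1/\bar q}$ and $\mathbb ER_T\ge KdY^2/4$. Let
$$n_0=\Big\lceil\big(2TY^2/(dP)\big)^{\frac{\bar q}{\bar q+1}}\Big\rceil\le3\big(TY^2/(dP)\big)^{\frac{\bar q}{\bar q+1}} .$$
If $n_0d\le T$, take $n=n_0$ and $K=\lfloor T/(n_0d)\rfloor$. Otherwise take $n=K=1$. Either way, $P_{T,q}\le P$ and $K\ge\max\{1,T/(2n_0d)\}$. The expected regret is at least $\max\{dY^2/4,\ TY^2/(8n_0)\}$, as required. ∎

### B.2 Proof of Proposition 3.6

Take the sparse instance with $d=Y=1$ and $K=n=\sqrt T$. Since $|u_t|=1$ for all $t$, the $s=0$ term of $P_T^\gamma$ vanishes. By (11), $P_T^\gamma\le2$ for all $\gamma$. The other claims follow because there are exactly $\sqrt T$ active rounds. ∎

## C Proofs for Section 4 (Small-loss Bounds via Reweighted Newton Steps)

### C.1 Combining the Experts

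We use a standard sleeping-experts rule (see Chernov and Vovk, 2009), with clipped labels. Expert $i$ has prior weight $\beta_i$, where $\sum_i\beta_i\le1$, and predicts $y_t^i\in\mathcal B_t$ while alive. Let $\bar R_t^i$ be our regret to it over its living rounds up to $t$, computed with the labels $\bar y_s$.

If $M_t=0$, we predict $\tilde y_t$. Otherwise we set $\alpha_t=1/(4M_t^2)$ and average the living experts with weights proportional to $\beta_i\exp(\alpha_t\bar R_{t-1}^i)$.

**Lemma C.1.** *If expert $i$ is born at $a$ and is alive at $b$, then*
$$\sum_{t=a}^b\ell_t(\hat y_t)-\ell_t(y_t^i)\le4Y^2\log(1/\beta_i)+2Y^2 .$$

*Proof.* All regrets are zero while $M_t=0$. Afterwards, the map $z\mapsto\exp(-\frac{\alpha_t}2(\bar y_t-z)^2)$ is concave on $\mathcal B_t$, so
$$\sum_i\beta_ie^{\alpha_t\bar R_t^i}\le\sum_i\beta_ie^{\alpha_t\bar R_{t-1}^i}.$$
The right side is at most $1$ by induction and Jensen's inequality, because $\alpha_t$ is non-increasing. Thus $\bar R_b^i\le4Y^2\log(1/\beta_i)$. Restoring the true label changes the regret on round $t$ by at most $|y_t-\bar y_t|\,|\hat y_t-y_t^i|\le2Y(M_{t+1}-M_t)$. These changes sum to at most $2Y^2$. ∎

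### C.2 Regret of a Single Expert

For a cap $\Gamma$, let $\epsilon=X^2/\Gamma$ and $\kappa=0$. For a discount $\gamma$, let $\epsilon=0$ and $\kappa=2dY^2\log(1/\gamma)$. Write $\Phi_t(u)=\frac12\|w_t-u\|_{A_t}^2$.

**Lemma C.2.** *For $a\le b\le T$, Algorithm 2 satisfies*
$$(1-\epsilon)\sum_{t=a}^b\frac{r_t^2}2\le\sum_{t=a}^b\big[\ell_t(u_t)+\kappa+\Phi_t(u_t)-\Phi_{t+1}(u_t)\big]+2dY^2\log\Big(1+\frac{TX^2}{\lambda_0}\Big).$$

*Proof.* The clipping interval in step 2 contains $y_t$, so $\rho_t\in[0,1]$ and $|r_t|\le2M_{t+1}$. For every $u\in\mathbb R^d$,
$$\frac{r_t^2}2-\ell_t(u)\le\rho_t^2\big(\ell_t(w_t)-\ell_t(u)\big)=\langle g_t,w_t-u\rangle-\frac{\rho_t^2}2\langle x_t,w_t-u\rangle^2 .$$
The update gives
$$2\langle g_t,w_t-u\rangle=\|w_t-u\|_{A_t^+}^2-\|w_{t+1}-u\|_{A_t^+}^2+\|g_t\|_{(A_t^+)^{-1}}^2 .$$
We have $A_t^+-A_t\preceq\rho_t^2x_tx_t^\top$ and $A_{t+1}\preceq A_t^+$. The matrix determinant lemma gives $\|g_t\|^2_{(A_t^+)^{-1}}=4M_{t+1}^2(1-\det A_t/\det A_t^+)$. Therefore
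$$\frac{r_t^2}2-\ell_t(u)\le\Phi_t(u)-\Phi_{t+1}(u)+2M_{t+1}^2\log\frac{\det A_t^+}{\det A_t}.$$
We claim that the last term is at most
$$2Y^2\log\frac{\det A_{t+1}}{\det A_t}+\kappa+\epsilon\frac{r_t^2}2 .$$

For a discount, $\log(\det A_t^+/\det A_t)$ is non-negative. We may thus replace $M_{t+1}$ by $Y$ and then substitute $A_t^+=A_{t+1}/\gamma$.

For a cap, each ordered eigenvalue of $A_t$ is at most $\Gamma$ and at most the corresponding eigenvalue of $A_t^+$. Hence $\det A_{t+1}\ge\det A_t$, and
$$2M_{t+1}^2\log\frac{\det A_t^+}{\det A_{t+1}}\le2M_{t+1}^2\,\frac{\operatorname{tr}(A_t^+-A_t)}\Gamma=\frac{\|g_t\|^2}{2\Gamma}\le\epsilon\frac{r_t^2}2 .$$
This proves the claim. Summing over $t$ and using $A_{b+1}\preceq(\lambda_0+TX^2)I$ completes the proof. ∎

### C.3 Proof of Theorem 4.1

Fix a forgetting map with index $i=O(\Lambda)$ and $\epsilon\le\frac12$. The clipped values in steps 1 and 2 differ by at most $M_{t+1}-M_t$, and both lie within $2Y$ of $y_t$. So an expert's total loss exceeds $\sum_tr_t^2/2$ by at most $2Y^2$. For an expert born at $a$ and alive at $b$, Lemmas C.1 and C.2 give
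$$(1-\epsilon)\sum_{t=a}^b\ell_t(\hat y_t)\le B_0+\sum_{t=a}^b\big[\ell_t(u_t)+\kappa+\Phi_t(u_t)-\Phi_{t+1}(u_t)\big],\tag{13}$$
where $B_0=O(dY^2\Lambda)$ does not depend on $a$ or $b$.

Set $B_1=(1+\log_2T)B_0=O(B)$ and $u_{T+1}=u_T$. Let $\delta_t$ bound $\|u_{t+1}-u_t\|_{A_{t+1}}$ for all experts that use this map.

**Restarts.** As in Li et al. (2026), restarts are paid for by a negative term in the regret bound. Starting from $a=1$, follow the expert born at $a$. End the segment at the first $b\ge a$ for which one of the following holds:

- $\Phi_{b+1}(u_{b+1})\ge B_1$, in which case we call the segment *paid*;
- $b$ is the expert's last round;
- $b=T$.

The next segment starts at $b+1$.

The function $\min\{\Phi_{t+1},B_1\}$ is $\sqrt{2B_1}$-Lipschitz in $\|\cdot\|_{A_{t+1}}$, so
$$\Phi_{t+1}(u_t)\ge\min\{\Phi_{t+1}(u_{t+1}),B_1\}-\sqrt{2B_1}\,\delta_t .$$
On a segment $[a,b]$ we have $\Phi_t(u_t)<B_1$ for $a<t\le b$. The potentials therefore telescope:
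$$\sum_{t=a}^b\big[\Phi_t(u_t)-\Phi_{t+1}(u_t)\big]\le\frac{\lambda_0U^2}2+\sqrt{2B_1}\sum_{t=a}^b\delta_t-B_1\mathbf 1_{\text{paid}} .$$

If a segment is neither paid nor last, the next birth time is divisible by a strictly higher power of two than $a$ is. With $N$ paid segments, there are thus at most $(N+1)(1+\log_2T)$ segments in all. Their costs $B_0$ total at most $(N+1)B_1$, of which $NB_1$ is cancelled. Summing (13) over segments, and using $T\lambda_0\le\lambda$ and $\epsilon\le\frac12$, gives
$$R_T(\boldsymbol u)\le O\Big(\lambda U^2+B+\epsilon\sum_t\ell_t(u_t)+\kappa T+\sqrt B\sum_t\delta_t\Big).\tag{14}$$
We will also use $\sqrt{B\lambda_0}\,C_T\le2U\sqrt{B\lambda}\le B+\lambda U^2$.

**Proof of (4).** If $\sum_t\ell_t(u_t)>\sum_t\ell_t(\tilde y_t)$, then Lemma C.1 applied to the hint expert gives $R_T\le O(Y^2)$. Otherwise $L_T=\sum_t\ell_t(u_t)\le TY^2/2$.

For $\theta\in[\frac1{2T},\frac12]$, take the smallest available cap $\Gamma\ge X^2/\theta$. Then $\epsilon\le\theta$, $\Gamma\le\lambda_0+2X^2/\theta$ and $i=O(\Lambda)$. With $\delta_t=\sqrt\Gamma\,\|u_{t+1}-u_t\|$, bound (14) becomes
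$$R_T(\boldsymbol u)\le O\big(\lambda U^2+B+\theta L_T+XC_T\sqrt{B/\theta}\big).$$
Choose $\theta$ by clipping $(XC_T\sqrt B/L_T)^{2/3}$ to $[\frac1{2T},\frac12]$, with $\theta=\frac12$ if $L_T=0$. Clipping at the lower end adds $O(Y^2)$, and clipping at the upper end adds $O(\sqrt B\,XC_T)$. This proves (4).

**Proof of (5).** Take the discount $\gamma=1-1/n$, where $n\in[2,2T]$ is a power of two. Then $\kappa=O(B/n)$ and
$$A_{t+1}\preceq\lambda_0I+\sum_{s\le t}\gamma^{t-s}x_sx_s^\top\preceq\lambda_0I+n\sum_{s\le t}p_t^\gamma(s)x_sx_s^\top .$$
We may therefore take $\sum_t\delta_t\le\sqrt{\lambda_0}\,C_T+\sqrt n\,Q_T$, and (14) becomes
$$R_T(\boldsymbol u)\le O\big(\lambda U^2+B+BT/n+\sqrt{Bn}\,Q_T\big).$$
Let $n_*=(T\sqrt B/Q_T)^{2/3}\in(0,\infty]$. If $n_*\ge2$, the largest power of two $n\le\min\{n_*,2T\}$ gives (5). Otherwise $T^{1/3}(BQ_T)^{2/3}=BT/n_*\ge BT/2$, and (5) follows from the trivial bound $R_T\le2TY^2$. ∎

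### C.4 Proof of Theorem 4.2

Take the sparse instance with $n=1$ and $K=\max\{1,\lfloor C/(2Y\sqrt d)\rfloor\}$. It fits in $T$ rounds, has zero comparator loss, and satisfies $C_T\le C$ by (11). Its expected regret is $\Omega(dY^2+\sqrt d\,YC)$.

It remains to obtain the term $R_*=(dY^2LC^2)^{1/3}$ when $R_*\ge\max\{4dY^2,\sqrt d\,YC\}$. In that case $L/R_*=R_*^2/(dY^2C^2)\ge1$. Take the dense instance with
$$K=\lfloor R_*/(4dY^2)\rfloor,\qquad n=\lceil L/R_*\rceil\le2L/R_* .$$
Then $2KndY^2\le L\le TY^2$, so the instance fits in $T$ rounds. By (12), the comparator's loss is at most $L$ and $C_T\le2KY\sqrt{d/n}\le C/2$. The expected regret is at least $KdY^2/4\ge R_*/32$. ∎
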